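# One-Call DP: The Minimax Risk of Private Convex Learning with a Single Call to a Non-Private Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to make a convex learner differentially private is to perturb its objective, call a non-private solver once, and post-process the answer. With $n$ records in dimension $d$, unrestricted private algorithms reach excess empirical risk about $\gamma=\sqrt d/(n\epsilon)$. The best known one-call guarantee for non-smooth losses is $\gamma^{1/2}$. We determine what one call can achieve. Up to a factor $O(\log(1/\delta))$, the minimax risk for non-smooth losses is $\min\{1,\gamma^{2/3}+(n\epsilon)^{-1/2}\}$, and we give the corresponding rate for every level of smoothness. The lower bound allows every random strongly convex perturbation, Moreau smoothing of the records, and arbitrary post-processing. Both bounds rest on a linearization idea: a record acts on a minimizer only through a linear term.

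**Index Terms:** Differential privacy, empirical risk minimization, objective perturbation, output perturbation, oracle complexity.

## I. Introduction

Many private learning algorithms are wrappers around an existing solver. Output perturbation adds noise to a regularized minimizer [2]. Objective perturbation adds a random linear term before solving [2], [3]. Later proposals combine the two [4] or use a random quadratic term [5]. Such wrappers leave the solver untouched and train the model only once.

Their accuracy is less well understood. For convex Lipschitz losses the optimal private risk is $\tilde\Theta(\gamma)$ [6], whereas output perturbation gives $\tilde O(\gamma^{1/2})$ [7]. Objective perturbation needs differentiable losses, a limitation noted when it was introduced [2], and standard ways of smoothing the loss give suboptimal bounds [6], [8, Remark 2]. These observations concern particular mechanisms. They leave open whether a better perturbation, or a better use of the solver's answer, could reach the optimal rate.

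We formalize this question and answer it. A related linearization appears in DP-ADMM, due to Huang, Hu, Guo, Chan-Tin, and Gong [1]. That algorithm replaces the loss in each subproblem by its first-order approximation, so that a record and the noise become interchangeable linear terms. An exact solver has the same property if the approximation is taken at its own answer. The linearization point then depends on the noise, which pulls the answer toward places where the record has curvature. We bound this effect for Gaussian noise, and we show that no accurate one-call algorithm can avoid it.

Our contributions are the following.

1. We prove a lower bound for all one-call algorithms. It shows that one call cannot attain the optimal private rate for non-smooth losses. We know of no earlier lower bound that separates this whole class from unrestricted algorithms.
2. We give a one-call algorithm for non-smooth losses with risk $\tilde O(\gamma^{2/3}+(n\epsilon)^{-1/2})$. It matches the lower bound and improves on $\gamma^{1/2}$ in high dimension.
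3. We determine the one-call minimax risk jointly in $n$, $d$, $\epsilon$, and the smoothness, up to $O(\log(1/\delta))$.

Section II defines the model and Section III presents the algorithm. Section IV proves its privacy, and Section V proves the matching risk bounds. Section VI compares rates, Section VII reviews related work, and Section VIII concludes.

## II. Problem Statement

### A. Problem Setting

Let $\mathbb B$ be the Euclidean unit ball in $\mathbb R^d$. For $\beta\in[1,\infty]$, let $\mathcal L_\beta$ be the set of convex, 1-Lipschitz, $\beta$-smooth functions on $\mathbb R^d$. The value $\beta=\infty$ imposes no smoothness. We identify a record with its loss, so a dataset is $\mathcal D=(\ell_1,\dots,\ell_n)\in\mathcal L_\beta^n$.

The *risk* of an algorithm with output $y\in\mathbb B$ is

$$\sup_{\mathcal D}\ \mathbb E\Big[\frac1n\sum_i\ell_i(y)-\min_{w\in\mathbb B}\frac1n\sum_i\ell_i(w)\Big].$$

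Throughout, $n\ge2$, $0<\epsilon\le1$, and $0<\delta\le1/n$.

**Table I. Notation**

| Symbol | Definition |
|---|---|
| $\gamma$ | $\sqrt d/(n\epsilon)$ |
| $\chi$ | $\ln(3/\delta)$ |
| $G(s)$ | $(\sqrt{sd}+s)/(n\epsilon)$ |
| $r$ | $\gamma^{2/3}+(n\epsilon)^{-1/2}$ |
| $R$ | $\min\{1,G(\beta),r\}$ |
| $H_a(v)$ | $v^2/(2a)$ if $\lvert v\rvert<a$, and $\lvert v\rvert-a/2$ otherwise |

### B. One-Call Learning Algorithms

We let the algorithm relax the problem as consensus ADMM does. Each record gets its own copy of the model, tied to the global model by a penalty $\rho$. Minimizing over the copy gives the Moreau envelope

$$\ell^\rho(w)=\min_v\Big\{\ell(v)+\frac\rho2\|v-w\|^2\Big\},\qquad \ell^\infty=\ell.$$

We use two standard consequences of the identity $(\ell^\rho)^*=\ell^*+\|\cdot\|^2/(2\rho)$ and the duality between smoothness and strong convexity.

- **(E1)** If $\ell\in\mathcal L_\beta$, then $\ell^\rho\in\mathcal L_{\min\{\beta,\rho\}}$ and $\ell-1/(2\rho)\le\ell^\rho\le\ell$. The two functions have the same infimum and the same minimizers on $\mathbb R^d$.
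- **(E2)** If $h$ is convex, 1-Lipschitz, and $s$-smooth with $1/s\ge1/\beta+1/\rho$, then $h=\ell^\rho$ for some $\ell\in\mathcal L_\beta$, namely $\ell=(h^*-\|\cdot\|^2/(2\rho))^*$.

**Definition 1 (One-call algorithm).** A one-call algorithm has a fixed parameter $\rho\in[1,\infty]$ and works as follows.

1. Independently of the data, it draws a closed proper function $Q:\mathbb R^d\to\mathbb R\cup\{\infty\}$ that is strongly convex. The modulus may be arbitrarily small.
2. It receives from the solver
$$\hat w=\arg\min_w\ \sum_i\ell_i^\rho(w)+Q(w)\tag{1}$$
and the gradient of $\sum_i\ell_i^\rho$ at $\hat w$. If there is no gradient, it receives a subgradient certifying optimality.
3. It outputs a point of $\mathbb B$ that is any measurable function of this reply and its own random coins.

The choice $\rho=\infty$ means no smoothing. If $Q$ is the indicator of a point, the call is a gradient query. A wrapper that must work with every solver of a given tolerance must work with an exact solver, so our lower bound covers such wrappers too.

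### C. Privacy Requirement

**Definition 2 ([9]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(\mathcal D)\in O]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in O]+\delta$ for every measurable $O$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record.

Only the final output must be private. The function $Q$ and the solver's reply remain hidden.

## III. One Solver Call with Differential Privacy

### A. Output Perturbation

Take $\rho=\infty$ and $Q(w)=\|w\|^2/(2\eta)$ on $\mathbb B$. The minimizer has sensitivity at most $2\eta$. Adding Gaussian noise calibrated to it gives risk $\tilde O(1/(n\eta)+\eta\sqrt d/\epsilon)$, which is $\tilde O(\gamma^{1/2})$ at the best $\eta$. This noise ignores the shape of the loss, so it is as large in steep directions as in flat ones.

### B. Our Approach

We keep the penalty finite and put the noise in the objective.

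> **Algorithm 1** (parameter $\rho$, with $s=\min\{\beta,\rho\}<\infty$)
>
> 1. Set $\sigma^2=30\chi s/\epsilon^2$ and $1/\eta=\max\{\sigma\sqrt d,\ 5\chi s/\epsilon\}$.
> 2. Draw $\xi\sim\mathcal N(0,\sigma^2I_d)$.
> 3. Let $Q(w)=\|w\|^2/(2\eta)-\langle\xi,w\rangle$ on $\mathbb B$, and $Q=\infty$ elsewhere.
> 4. Output the minimizer $\hat w$ in (1).

This is Gaussian objective perturbation [3] applied to envelopes, with a noise variance that grows with $s$. Its analysis and the lower bound both use the following form of linearization.

**Lemma 1.** *Let $J$ be closed, proper, and strongly convex, and let $g$ be convex and differentiable. Let $T(b)$ minimize $J-\langle b,\cdot\rangle$, and let $T_g(b)$ minimize $J+g-\langle b,\cdot\rangle$. Then $b\mapsto b+\nabla g(T(b))$ is a bijection, and*
$$T_g\big(b+\nabla g(T(b))\big)=T(b).$$

*Proof.* We have $w=T(b)$ if and only if $b\in\partial J(w)$, which is equivalent to $b+\nabla g(w)\in\partial(J+g)(w)$. The inverse map is $b'\mapsto b'-\nabla g(T_g(b'))$. ∎

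## IV. Privacy Guarantee

We first bound the effect of adding one record. Write $D_\omega$ for the Rényi divergence of order $\omega$.

**Lemma 2.** *In Lemma 1, let $J$ be $1/\eta$-strongly convex and let $g\in\mathcal L_s$. Let $\xi\sim\mathcal N(0,\sigma^2I_d)$ and $1<\omega\le1/(s\eta)$. In both directions, the divergence between the laws of $T(\xi)$ and $T_g(\xi)$ satisfies*
$$D_\omega\le\omega\Big(\frac1{2\sigma^2}+\frac{s\eta\sqrt d}{\sigma}\Big).$$

*Proof.* See Appendix A. ∎

**Theorem 1.** *Algorithm 1 is $(\epsilon,\delta)$-differentially private.*

*Proof.* Take $\omega=1+4\chi/\epsilon\le5\chi/\epsilon\le1/(s\eta)$. Compare a dataset with the one in which a given record is replaced by the zero function. By (E1), Lemma 2, and $\eta\sqrt d\le1/\sigma$, both divergences are at most $\omega(1/2+s)/\sigma^2\le\epsilon/4$.

A bound $D_\omega\le\epsilon_0$ implies the inequality of Definition 2 with parameters $(\epsilon_0+\ln(1/\delta_0)/(\omega-1),\delta_0)$ [13]. Here this gives $(\epsilon/2,\delta/3)$ in both directions. Two such steps connect any neighboring datasets and give $(\epsilon,(1+e^{1/2})\delta/3)$. Finally, $1+e^{1/2}<3$. ∎

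## V. Utility Analysis

We first bound the risk of Algorithm 1. For the lower bound, we analyze a single coordinate and then sum over coordinates.

### A. Upper Bound

**Theorem 2.** *Algorithm 1 has risk at most $6\chi G(s)+1/(2\rho)$.*

*Proof.* The objective in (1) is $1/\eta$-strongly convex. For every $w\in\mathbb B$,

$$\sum_i\big(\ell_i^\rho(\hat w)-\ell_i^\rho(w)\big)\le\frac{\|w\|^2}{2\eta}+\langle\xi,\hat w-w\rangle-\frac{\|\hat w-w\|^2}{2\eta}\le\frac1{2\eta}+\frac{\eta\|\xi\|^2}2.$$

The expectation of the right side is at most $1/\eta\le6\chi nG(s)$. Divide by $n$ and apply (E1). ∎

### B. Leakage in a Single Coordinate

Fix an integer $K\ge2$ and a number $\lambda$ with $16/(n-1)\le\lambda\le1/K$. Put $\Lambda=(n-1)\lambda$ and $\tau=1/(6K)$.

Split $[-1/4,1/4]$ into $K$ equal cells. Let $I_k$ be the middle third of cell $k$, which has length $\tau$. Let $\operatorname{dec}(y)$ be the index of the cell nearest to $y\in\mathbb R$, with fixed tie-breaking. Let $g_k$ be a convex function whose derivative is $0$ to the left of $I_k$, is $1$ to its right, and rises linearly on $I_k$.

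The secret is a uniform index $z\in\{1,\dots,K\}$. Independently, draw $x$ uniformly from $[-1/2,1/2]$ and $c$ uniformly from $\{\pm13/16,\pm1\}$. Choose the background loss $f$ uniformly from three types:

$$\text{soft: }\lambda\big(H_1(t)-xt\big),\qquad\text{stiff: }H_\tau(t-x),\qquad\text{probe: }\frac\lambda{16}H_{1/16}(t-c).$$

Every $f$ and $g_k$ is convex, 1-Lipschitz, and $6K$-smooth, and every $f$ has its minimizer in $[-1,1]$. Put $h=f+g_z/(n-1)$.

Accuracy on probes will force the perturbation to be nearly flat. Accuracy on stiff losses will force the output to stay near the solver's answer. On soft losses, the secret record then places extra probability $1/\Lambda$ in its own cell.

**Lemma 3.** *Let $q:\mathbb R\to\mathbb R\cup\{\infty\}$ be closed, proper, and strongly convex, and let $\Phi:\mathbb R^2\to\mathbb R$ be measurable. Set*
$$t=\arg\min(h+q),\qquad y=\Phi(t,-h'(t)),\qquad\mathcal E=\mathbb E[f(y)-\min f].$$
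*Then*
$$\Pr[\operatorname{dec}(y)=z\mid f\text{ is soft}]-\frac1K\ \ge\ \frac1\Lambda\Big(\frac12-\frac{1536\,\mathcal E}\lambda\Big).$$

*Proof.* See Appendix B. ∎

### C. Lower Bound

**Theorem 3.** *Consider an $(\epsilon,\delta)$-differentially private one-call algorithm with parameter $\rho$ and risk $\alpha$ on $\mathcal L_\beta$. For every integer $K\ge2$ with $12K\le\min\{\beta,\rho\}$,*
$$\alpha+2/n\ \ge\ 10^{-6}\min\{1/K,\ G(K)\}.$$

*Proof.* Let $\Lambda=6144(n\alpha+2)$ and $\lambda=\Lambda/(n-1)$. If $\lambda>1/K$, then $\alpha+2/n\ge1/(12288K)$ and we are done. Otherwise $\lambda$ meets the conditions of Section V-B.

*Dataset.* Draw $d$ independent pairs $(f_j,z_j)$ as above, and set

$$F(w)=\frac1d\sum_jf_j(\sqrt d\,w_j),\qquad F_z(w)=\frac1d\sum_jg_{z_j}(\sqrt d\,w_j).$$

Both functions are 1-Lipschitz and $6K$-smooth. By (E2), they are the envelopes of some $\ell,\ell_z\in\mathcal L_\beta$. Run the algorithm on $n-1$ copies of $\ell$ and one copy of $\ell_z$, and call the output $y$.

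The minimizer of $F$ lies in $\mathbb B$, and $\ell_z$ varies by at most $2$ on $\mathbb B$. By (E1),

$$\mathbb E[F(y)-\min F]\le\mathbb E[\ell(y)-\min\ell]\le\frac{n\alpha+2}{n-1}=\frac\lambda{6144}.\tag{2}$$

*Reduction to one coordinate.* In the variables $t=\sqrt d\,w$, the solver minimizes $\sum_kh_k(t_k)+\tilde Q(t)$, where

$$h_k=f_k+\frac{g_{z_k}}{n-1},\qquad\tilde Q(t)=\frac d{n-1}Q(t/\sqrt d).$$

Fix $j$. Condition on the algorithm's coins and on $(f_k,z_k)$ for all $k\ne j$. Define

$$q(t_j)=\min_{t_{-j}}\Big\{\sum_{k\ne j}h_k(t_k)+\tilde Q(t)\Big\}.$$

This function is closed, proper, and strongly convex, and the solver's $t_j$ minimizes $h_j+q$. The inner minimizer is unique, so the other coordinates and their derivatives are determined by $t_j$. The whole reply is therefore a function of $(t_j,h_j'(t_j))$.

Thus $\sqrt d\,y_j=\Phi(t_j,-h_j'(t_j))$ for a pair $(q,\Phi)$ independent of $(f_j,z_j)$, and Lemma 3 applies. Define the score

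$$Z(y)=\sum_{j:\,f_j\text{ soft}}\Big(\mathbf 1\{\operatorname{dec}(\sqrt d\,y_j)=z_j\}-\frac1K\Big).$$

By (2), the quantity $\mathcal E$, averaged over $j$ and the conditioning, is at most $\lambda/6144$. Each coordinate is soft with probability $1/3$, so

$$\mathbb EZ(y)\ge\frac d{12\Lambda}.\tag{3}$$

*Privacy.* Replace $\ell_z$ by zero, let $y'$ be the new output, and put $Z'=Z(y')$. The indices $z_j$ are independent of $y'$ and of all the $f_k$. Conditionally on those, the summands of $Z'$ are independent and centered, with variance at most $1/K$ and mean absolute value at most $2/K$. Hence $\mathbb EZ'=0$ and

$$\mathbb E|Z'|\le\min\Big\{\sqrt{d/K},\ \frac{2d}K\Big\}\le\frac{3d}{\sqrt{Kd}+K}.$$

For fixed data, $Z$ is a function of the output bounded by $d$ in absolute value. Apply Definition 2 to the level sets of its positive and negative parts, integrate, and average over the data. Since $\mathbb EZ'_+=\mathbb EZ'_-=\frac12\mathbb E|Z'|$,

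$$\mathbb EZ(y)\le e^\epsilon\,\mathbb EZ'_+-e^{-\epsilon}\,\mathbb EZ'_-+2\delta d\le1.2\,\epsilon\,\mathbb E|Z'|+2\delta d.$$

Together with (3) and $\delta\le1/n$, this gives

$$\frac1\Lambda\le\frac{44}{nG(K)}+\frac{24}n\le\frac{68}{n\min\{1,G(K)\}}.$$

The claim follows because $68\cdot6144<10^6$. ∎

Theorem 3 weakens when $\rho$ is small. In that case smoothing itself discards information that no post-processing can recover.

**Lemma 4.** *If $\rho<\infty$ and $\rho\le\beta/3$, then every one-call algorithm with parameter $\rho$ has risk at least $1/(192\rho)$ on $\mathcal L_\beta$.*

*Proof.* See Appendix C. ∎

### D. Minimax Risk

**Theorem 4.** *There is a universal constant $c_0>0$ such that, for all $d\ge1$ and $\beta\in[1,\infty]$, the infimum $\alpha^\star$ of the risk on $\mathcal L_\beta$ over $(\epsilon,\delta)$-differentially private one-call algorithms satisfies*

$$c_0R\le\alpha^\star\le7\ln(3/\delta)\,R,\qquad R=\min\Big\{1,\ \frac{\sqrt{\beta d}+\beta}{n\epsilon},\ \Big(\frac{\sqrt d}{n\epsilon}\Big)^{2/3}+\frac1{\sqrt{n\epsilon}}\Big\}.$$

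*Proof.* We have $G(1/r)=\gamma/\sqrt r+1/(n\epsilon r)$. Each summand of $r$ is at most $r$, and one of them is at least $r/2$. It follows that

$$r/4\le G(1/r)\le r.\tag{4}$$

*Upper bound.* The constant output $0$ has risk at most $1$. If $\beta<\infty$, Theorem 2 with $\rho=\infty$ gives $6\chi G(\beta)$. If $r\le1$, it gives $7\chi r$ with $\rho=1/r$.

*Lower bound.* Let a private one-call algorithm have risk $\alpha$. Consider the neighboring datasets $(\pm w_1,0,\dots,0)$. The event $y_1\ge0$ has probability at most $n\alpha$ on the first, and $y_1<0$ has probability at most $n\alpha$ on the second. Privacy gives $1\le(1+e)n\alpha+\delta$, so $\alpha\ge1/(8n)$.

Next, run the algorithm on losses divided by $72$. Since $(\ell/72)^\rho=\ell^{72\rho}/72$, this is a private one-call algorithm for $\mathcal L_{72\beta}$, with parameter $\rho'=72\rho$ and risk at most $72\alpha$.

Put $s=\min\{\beta,1/R\}\ge1$ and $K=\lfloor2s\rfloor$. Then $K\ge2$, $s\le K\le2s$, and $12K\le72\beta/3$. Moreover $1/K\ge R/2$, and (4) gives $G(K)\ge\min\{G(\beta),G(1/r)\}\ge R/4$.

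If $\rho'<12K$, Lemma 4 gives $72\alpha\ge1/(2304K)\ge R/4608$. Otherwise Theorem 3 gives $72\alpha+2/n\ge10^{-6}R/4$, and we conclude using $2/n\le16\alpha$. ∎

For $\gamma\le1$, Theorem 4 shows that a single call loses a factor of at least $\min\{\sqrt\beta,\gamma^{-1/3}\}$ against unrestricted algorithms, up to constants and logarithms.

## VI. Performance Comparison

Table II compares worst-case guarantees, omitting logarithms and the cap at $1$. We report no experiments.

**Table II. Excess empirical risk**

| Method | $\beta$-smooth | Non-smooth | Non-smooth, $d=n$, $\epsilon=1$ |
|---|---|---|---|
| Output perturbation [7] | $\beta^{1/3}\gamma^{2/3}$ | $\gamma^{1/2}$ | $n^{-1/4}$ |
| One-call minimax (Theorem 4) | $\min\{G(\beta),r\}$ | $\gamma^{2/3}+(n\epsilon)^{-1/2}$ | $n^{-1/3}$ |
| Unrestricted [6] | $\gamma$ | $\gamma$ | $n^{-1/2}$ |

For non-smooth losses in constant dimension, output perturbation is already the best one-call method up to logarithms. When $d=n$, it is improved by a polynomial factor, and a polynomial gap to the unrestricted rate remains.

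## VII. Related Work

**Perturbation mechanisms.** Changing variables from the noise to the minimizer goes back to Chaudhuri et al. [2], and Kifer et al. [3] introduced the Gaussian version. Redberg et al. [11] and Agarwal et al. [12] observed that its dimension-free proof needs generalized linear structure. Watkins and Arora [17] analyze gradient descent on perturbed objectives. Bassily et al. [10] use Moreau envelopes inside an iterative private method. The density in Appendix A is the finite-dimensional formula for a nonlinear shift of a Gaussian measure, studied in general by Ramer [19].

**Several calls and sampling.** Feldman et al. [15] obtain optimal population risk from logarithmically many regularized problems. Neel et al. [16] handle non-smooth losses by averaging polynomially many perturbed solutions. Gopi et al. [20] attain optimal rates by sampling from a regularized Gibbs distribution. These methods lie outside Definition 1.

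**Lower bounds.** The $\Omega(\min\{1,\gamma\})$ bound of [6] uses fingerprinting codes [18], and our comparison of scores with and without a record follows that tradition. Those bounds trace a record through its mean. Our score traces the location of its curvature, which an unrestricted algorithm can hide and an accurate one-call algorithm cannot.

## VIII. Conclusion

We determined the minimax empirical risk of private convex learning with one solver call, up to a factor $O(\log(1/\delta))$. For non-smooth losses in high dimension, the exponent of $\gamma$ is $2/3$. The lower bound concerns the full class $\mathcal L_\beta$, so subclasses such as generalized linear losses may be easier. It does not cover non-convex perturbations, surrogates other than a fixed Moreau envelope, or solvers that also report function values. The exact rate for each fixed number of calls greater than one remains open.

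## Appendix A: Proof of Lemma 2

We may assume that $g$ is $C^2$. Mollifications of $g$ stay in $\mathcal L_s$ and converge uniformly, so their minimizers converge for each $\xi$. Rényi divergence is lower semicontinuous under weak convergence [14], so the bound passes to the limit.

Put $\kappa=s\eta$ and $u(x)=\nabla g(T(\sigma x))/\sigma$, so that $\|u\|\le1/\sigma$. The map $T=\nabla J^*$ is $\eta$-Lipschitz. Almost everywhere, $Du=\nabla^2g\cdot DT$ is a product of two positive semidefinite matrices, and its eigenvalues lie in $[0,\kappa]$.

For $t>-1/\kappa$, the map $x\mapsto x+tu(x)$ is injective. Indeed, suppose $x,x'$ have the same image, and let $w=T(\sigma x)$ and $w'=T(\sigma x')$. Then

$$\frac{\|w-w'\|^2}\eta\le\sigma\langle x-x',w-w'\rangle=-t\langle\nabla g(w)-\nabla g(w'),w-w'\rangle\le\max\{-t,0\}\,s\|w-w'\|^2.$$

This forces $w=w'$, and then $x=x'$. Define

$$M_t(x)=\exp\Big(-t\langle x,u\rangle-\frac{t^2}2\|u\|^2\Big)\det(I+tDu).$$

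For standard Gaussian $x$, change of variables under an injective Lipschitz map gives

$$\mathbb E\big[M_t(x)\,\varphi(x+tu(x))\big]\le\mathbb E\,\varphi(x)\quad\text{for all measurable }\varphi\ge0.\tag{5}$$

By Lemma 1, the map with $t=1$ is a bijection, and $T_g(\xi)$ has the law of $T(\sigma x)$ when $x$ has density $M_1$ relative to the standard Gaussian. By data processing, it suffices to bound $(\omega-1)^{-1}\ln\mathbb EM_1^p$ for $p\in\{\omega,1-\omega\}$.

In both cases $A:=p(p-1)=\omega(\omega-1)$. Choose

$$t=\frac{(1+\kappa)^p-1}\kappa>-\frac1\kappa,\qquad\Delta=t-p.$$

Convexity gives $(1+a)^p\le1+ta$ for $a\in[0,\kappa]$. Since $\omega\kappa\le1$, Taylor's formula gives

$$0\le\Delta=A\kappa\int_0^1(1-v)(1+\kappa v)^{p-2}\,dv\le A\kappa\int_0^1(1-v)e^v\,dv\le A\kappa.$$

In particular $\Delta^2\le A$. Applying the convexity bound to each eigenvalue of $Du$ yields

$$M_1^p\le M_t\exp\Big(\Delta\langle x+tu,u\rangle+\frac{A-\Delta^2}2\|u\|^2\Big)\le M_t\exp\Big(\frac\Delta\sigma\|x+tu\|+\frac{A-\Delta^2}{2\sigma^2}\Big).$$

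Gaussian concentration gives $\mathbb Ee^{\theta\|x\|}\le e^{\theta\sqrt d+\theta^2/2}$ for $\theta\ge0$. With (5), we obtain

$$\ln\mathbb EM_1^p\le\frac A{2\sigma^2}+\frac{A\kappa\sqrt d}\sigma.$$

Dividing by $\omega-1$ proves the lemma. ∎

## Appendix B: Proof of Lemma 3

Write $\pi=\Pr[\operatorname{dec}(y)=z\mid f\text{ is soft}]$, and write $|E|$ for the Lebesgue measure of a set $E$.

**Step 1: a bound for every $q$.** Apply Lemma 1 in dimension one, with $J=q/\lambda+H_1$ and $g=g_z/\Lambda$. The map $T$ is continuous and nondecreasing. Define

$$X_z(u)=u+g_z'(T(u))/\Lambda.$$

If $f$ is soft with $x=X_z(u)$, then

$$t=T(u),\qquad-h'(t)=\lambda\big(u-H_1'(T(u))\big).$$

Therefore $\operatorname{dec}(y)=\psi(u)$ for a function $\psi$ that does not depend on $z$.

The map $X_z$ is continuous and strictly increasing. It sends $U=[-\frac12,\frac12-\frac1\Lambda]$ into $[-\frac12,\frac12]$. Let $m_k$ be the nonnegative Stieltjes measure of $g_k'\circ T$ on $U$. Substituting $x=X_k(u)$ gives

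$$\Pr[\operatorname{dec}(y)=k\mid f\text{ is soft},\,z=k]\ge|\{u\in U:\psi(u)=k\}|+\frac1\Lambda m_k(\psi=k).$$

The sets $\{\psi=k\}$ partition $U$. Averaging over $k$,

$$\pi-\frac1K\ge\frac1\Lambda\Big(\frac1K\sum_km_k(\psi=k)-\frac1K\Big).\tag{6}$$

Let $t^\pm$ minimize $q(t)\mp\lambda t/8$. Call $q$ *flat* if $t^-\le-3/4$ and $t^+\ge3/4$.

**Step 2: $q$ is not flat.** On every probe, $|h'|\le\lambda/16+1/(n-1)\le\lambda/8$. Strict monotonicity of $\partial q$ then gives $t\in[t^-,t^+]$.

Suppose $t^+<3/4$. The probes with $c=13/16$ and $c=1$ have the same derivative on $(-\infty,3/4]$. For each $z$, they therefore produce the same pair $(t,h'(t))$ and the same output $y$. Since $H_a(v)\ge|v|-a/2$, their excess losses at $y$ sum to at least

$$\frac\lambda{16}\Big(\frac3{16}-\frac1{16}\Big)=\frac\lambda{128}.$$

Each probe has probability $1/12$, so $\mathcal E\ge\lambda/1536$. If $t^->-3/4$, the two negative probes give the same conclusion.

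The bound claimed in the lemma is then at most $-1/(2\Lambda)$. It follows from (6), because $K\ge2$.

**Step 3: $q$ is flat and $f$ is soft.** Now $q$ is finite on $[-3/4,3/4]$. Its subgradients in the interior lie in $[-\lambda/8,\lambda/8]$, and it is differentiable there outside a countable set. Define

$$B=\bigcup_k\big\{v\in I_k:\ q'(v)\text{ exists and }\operatorname{dec}(\Phi(v,q'(v)))\ne k\big\}.$$

For $u\in U$, the subgradients of $v\mapsto J(v)-uv$ are nonnegative at $u+1/8$ and nonpositive at $u-1/8$. Thus $|T(u)-u|\le1/8$. Since $\Lambda\ge16$, the interval $T(U)$ contains $[-1/4,1/4]$.

The image of $m_k$ under $T$ is therefore $g_k''(v)\,dv$, the uniform probability measure on $I_k$. It gives no mass to points where $q$ is not differentiable. At all other points, optimality gives $-h'(t)=q'(t)$. Consequently,

$$\frac1K\sum_km_k(\psi=k)=1-\frac{|B|}{K\tau}=1-6|B|.\tag{7}$$

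**Step 4: $q$ is flat and $f$ is stiff.** Fix $z$. On $(-3/4,3/4)$, the subgradients of $q+g_z/(n-1)$ have absolute value at most $3\lambda/16<1/2$. The stiff loss has derivative $\pm1/2$ at $x\pm\tau/2$. Hence $|t-x|\le\tau/2$.

In this range $H_\tau$ is quadratic, so $t$ also minimizes

$$v\mapsto\frac{(v-x)^2}{2\tau}+q(v)+\frac{g_z(v)}{n-1}.$$

Thus $x\mapsto t$ is a proximal map and is 1-Lipschitz. Its image of $[-1/2,1/2]$ contains $[-1/4,1/4]$. A 1-Lipschitz map does not increase length, so $t\in B$ with probability at least $|B|$.

When $t\in B$, the point $t$ lies in the middle third of a cell and $y$ lies outside the interior of that cell. Then $|y-t|\ge\tau$ and $|y-x|\ge\tau/2$, so the excess loss is at least $H_\tau(\tau/2)=\tau/8$. Stiff losses have probability $1/3$, which gives $\mathcal E\ge|B|\tau/24$. Therefore

$$6|B|\le864K\mathcal E\le\frac{864\,\mathcal E}\lambda.$$

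Substituting this and (7) into (6), and using $K\ge2$, proves the lemma. ∎

## Appendix C: Proof of Lemma 4

Let $a=1/\beta$ and $b=a+1/\rho$, so that $4a\le b\le4/3$. Let $k=\lfloor n/2\rfloor$ and $\theta=k/n\in[1/3,1/2]$.

The dataset $\mathcal D$ consists of $k$ copies of $H_a(w_1)$ and $n-k$ copies of $kw_1/(2(n-k))$. Its average loss is $\theta(H_a(w_1)+w_1/2)$. Up to an additive constant, its average envelope is

$$h(w)=\theta\big(H_b(w_1)+w_1/2\big).$$

The function $h$ is 1-Lipschitz and $1/b$-smooth. By (E2), $h=\ell^\rho$ for some $\ell\in\mathcal L_\beta$. Let $\mathcal D'$ consist of $n$ copies of $\ell$. For every $Q$, the solver gives the same reply on $\mathcal D$ and $\mathcal D'$, so the output $y$ has the same law on both.

The two average losses are minimized at $w_1=-a/2$ and $w_1=-b/2$, and both values are attained in $\mathbb B$.

- If $y_1\ge-b/4$, then by (E1) the excess loss on $\mathcal D'$ is at least $h(y)-\min h\ge\theta b/32$.
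- If $y_1<-b/4$, then the excess loss on $\mathcal D$ is at least $\theta(|y_1|/2-3a/8)\ge\theta b/32$.

The two expected excess losses therefore sum to at least $\theta b/32\ge1/(96\rho)$, and one of them is at least $1/(192\rho)$. ∎
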